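# A SHORT CONVERGENCE PROOF FOR A FIRST-ORDER SPECTRAL BUNDLE METHOD IN NON-CONVEX EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll and Apkarian proposed a first-order bundle method for minimizing the maximum eigenvalue of a $\mathcal C^2$ symmetric matrix function with bounded second derivative. The method labels each iteration flat or steep. Their theorem assumes a compact initial level set. It states that all accumulation points are critical if finitely many iterations are flat, and that those of the flat iterates are critical otherwise. We derive this theorem from one scalar inequality satisfied by the line search and one continuous measure of criticality. The argument needs neither $\epsilon$-subdifferential calculus nor eigenvalue perturbation theory. One trial step omitted from the printed algorithm is restored, as the authors' own text prescribes.

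**Key words.** Eigenvalue optimization, first-order spectral bundle method, non-convex minimization, optimality function, global convergence.

## 1. Introduction

Many design problems in control lead to bilinear matrix inequalities. One way to solve such an inequality is to minimize the largest eigenvalue of the matrix involved. This objective is in general neither smooth nor convex, and the natural guarantee for a local method is that it approaches critical points.

### 1.1. Eigenvalue programs and bundle methods

We consider the program

$$\text{minimize}\quad f(x)=\lambda_1(\mathcal F(x)),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $\mathcal F$ takes values in the space $\mathbb S^m$ of symmetric $m\times m$ matrices. For affine $\mathcal F$, Cullum, Donath and Wolfe [4] computed descent directions from the eigenvectors of all nearly maximal eigenvalues. Oustry [11] gave a quantitative analysis of this idea, and Helmberg and Rendl [7] developed a proximal spectral bundle method.

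Noll and Apkarian [9] carried the approach of [4, 11] over to nonlinear $\mathcal F$. Later non-convex methods [2, 10] rely on proximity control, and their convergence theorems concern different algorithms. For the algorithm of [9], the only proof we know is the original one.

### 1.2. Purpose

We give a shorter proof of the main result of [9], its Theorem 3.13, under the same hypotheses: $\mathcal F$ is $\mathcal C^2$ with bounded second derivative, and the initial level set is compact.

The original proof runs through the $\epsilon$-subdifferential. A perturbation theorem of Oustry [11, Thm. 4] shows that the search direction has a negative $\eta$-directional derivative. The step realizing this derivative is then studied, with separate cases for finite and infinite steps. The estimates are relaxed to fit an inexact line search, and a closedness lemma permits passage to the limit.

Our observation is that the stopping rule of the line search already implies all that is needed, namely inequality (3.4) below. We keep from [9] the secant estimate and the division into flat and steep iterations. We take limits with an optimality function of the kind used by Polak [12] and by Apkarian and Noll [1]. The whole convergence proof consists of Lemmas 3.1 and 3.2 and Theorem 3.3.

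Section 3.4 shows, also without Oustry's theorem, that the steps can be carried out when the linearized objective is bounded below, as is assumed in [9]. Sections 3.5 and 3.6 contain complements. Numbered references to [9] follow the authors' preprint.

## 2. Preparation

### 2.1. Notation and hypotheses

We equip $\mathbb S^m$ with the scalar product $X\bullet Z=\operatorname{tr}(XZ)$ and the associated norm. Eigenvalues are listed in decreasing order. With $\mathcal C_m=\{G\in\mathbb S^m: G\succeq0,\ \operatorname{tr}G=1\}$ we have

$$\lambda_1(X)=\max_{G\in\mathcal C_m}G\bullet X, \tag{2.1}$$

so $\lambda_1$ is convex and 1-Lipschitz. For a point $x$ and a unit vector $d$ we write

$$X=\mathcal F(x),\qquad D=\mathcal F'(x)d,\qquad \phi(t)=\lambda_1(X+tD).$$

The symbols $X_k,D_k,\phi_k$ refer to $x_k,d_k$.

Throughout, $\mathcal F$ is of class $\mathcal C_b^2$, that is, $\mathcal C^2$ with bounded second derivative. By Taylor's formula there is a constant $L>0$ such that

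$$\|\mathcal F(x+td)-X-tD\|\le Lt^2,\quad\text{and hence}\quad f(x+td)\le\phi(t)+Lt^2, \tag{2.2}$$

for all $t\ge0$. Theorem 3.3 uses this only for $x$ in the initial level set.

The Clarke subdifferential [3] of $f$ is

$$\partial f(x)=\{\mathcal F'(x)^*G:\ G\in\mathcal C_m,\ G\bullet X=f(x)\}, \tag{2.3}$$

and $x$ is *critical* if $0\in\partial f(x)$.

### 2.2. The enlarged subdifferential

For $\epsilon\ge0$ let $r=r(\epsilon)$ be the number of eigenvalues of $X$ that are at least $\lambda_1(X)-\epsilon$. Let the columns of $Q_\epsilon$ be orthonormal eigenvectors for these eigenvalues. If $r<m$, put $\Delta_\epsilon(X)=\lambda_r(X)-\lambda_{r+1}(X)>0$. Following [4, 11, 9], define

$$\delta_\epsilon f(x)=\{\mathcal F'(x)^*(Q_\epsilon YQ_\epsilon^\top):\ Y\in\mathcal C_r\},\qquad \bar\epsilon(x)=\inf\{\epsilon\ge 0:\ 0\in\delta_\epsilon f(x)\}.$$

The set $\delta_\epsilon f(x)$ is compact and convex. By (2.1), its support function is

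$$\tilde f'_\epsilon(x;d)=\max\{g^\top d:\ g\in\delta_\epsilon f(x)\}=\lambda_1(Q_\epsilon^\top DQ_\epsilon). \tag{2.4}$$

In [9], $r(\epsilon)$ is introduced with a strict inequality and later used with the weak one. The proof of Theorem 3.3 is valid for either convention.

## 3. First-order analysis

### 3.1. A measure of criticality

Define

$$\mu(x)=\min_{G\in\mathcal C_m}\Big\{\big(f(x)-G\bullet\mathcal F(x)\big)+\|\mathcal F'(x)^*G\|\Big\}. \tag{3.1}$$

**Lemma 3.1.** *The function $\mu$ is continuous and nonnegative, and it vanishes exactly at the critical points of $f$. Moreover,*

$$\mu(x)\le\epsilon+\|g\|\quad\text{for all } g\in\delta_\epsilon f(x),\qquad\text{and so}\qquad \mu(x)\le\bar\epsilon(x). \tag{3.2}$$

*Proof.* We minimize a continuous function of $(x,G)$ over a fixed compact set, so $\mu$ is continuous. Both terms in (3.1) are nonnegative. By (2.3), they vanish together for some $G$ exactly when $x$ is critical. Finally, $G=Q_\epsilon YQ_\epsilon^\top$ with $Y\in\mathcal C_r$ lies in $\mathcal C_m$ and satisfies $G\bullet X\ge f(x)-\epsilon$, which gives (3.2). □

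### 3.2. From predicted to actual decrease

The following is the secant estimate of [9, §3.3], stated for an arbitrary step $\tau$.

**Lemma 3.2.** *Let $\tau>0$ and $\sigma=(\phi(0)-\phi(\tau))/\tau>0$. Let $\Lambda\ge0$ satisfy $f(x+td)\le\phi(t)+\Lambda t^2$ on $[0,\tau]$. Put $\hat t=\min\{\tau,\sigma/(2\Lambda)\}$, with $\sigma/0=\infty$. Then $f(x)-f(x+\hat td)\ge\sigma\hat t/2$.*

*Proof.* Convexity gives $\phi(\hat t)\le f(x)-\sigma\hat t$, and the choice of $\hat t$ gives $\Lambda\hat t^2\le\sigma\hat t/2$. □

### 3.3. The algorithm and its convergence

We state the method of [9, Figure 1], keeping only what we need from its line search.

**Spectral bundle algorithm for (1.1).**

1. Fix $x_0$, parameters $\theta_0,\rho_0\in(0,1)$ and $\omega\in(0,1]$, and positive numbers $\gamma_\ell\to0$. Put $\epsilon_0^\sharp=\rho_0$ and $k=0$.

2. Stop if $x_k$ is critical. Otherwise put $b_k=\min\{\bar\epsilon(x_k),\epsilon_k^\sharp\}$. Choose $\epsilon_k\in[0,b_k]$ with $\Delta_k:=\Delta_{\epsilon_k}(X_k)\ge b_k/m$.

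3. Find a nonzero $g_k\in\delta_{\epsilon_k}f(x_k)$ such that $d_k=-g_k/\|g_k\|$ satisfies $s_k:=-\tilde f'_{\epsilon_k}(x_k;d_k)\ge\omega\|g_k\|$.

4. Call $k$ *flat* if $s_k\le\epsilon_k^\sharp$, and *steep* otherwise.

5. Noting that $s_k>0$ forces $D_k\ne0$, put
$$\eta_k=\frac{\Delta_k}{8}\Big(\sqrt{1+2s_k/\|D_k\|}-1\Big)^2. \tag{3.3}$$

6. Do one of the following.

   (a) Find $t_k>0$ with $f(x_k)-f(x_k+t_kd_k)\ge(1-\rho_0)\eta_k$, and go to step 8.

   (b) Find $\tau_k>0$ with
$$\phi_k(0)-\phi_k(\tau_k)\ \ge\ \theta_0\eta_k+\tfrac14 s_k\tau_k. \tag{3.4}$$

7. Choose $L_k\in[0,L]$ with $f(x_k+td_k)\le\phi_k(t)+L_kt^2$ on $[0,\tau_k]$. Put $\sigma_k=(\phi_k(0)-\phi_k(\tau_k))/\tau_k$ and $\hat t_k=\min\{\tau_k,\sigma_k/(2L_k)\}$. Take any $t_k>0$ with $f(x_k+t_kd_k)\le f(x_k+\hat t_kd_k)$.

8. Put $x_{k+1}=x_k+t_kd_k$. If $k$ is steep, put $\epsilon_{k+1}^\sharp=\epsilon_k^\sharp$. If $k$ is the $\ell$-th flat index, put $\epsilon_{k+1}^\sharp=\gamma_\ell$. Increase $k$ and return to step 2.

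Every run of the method of [9] is a run of this algorithm. Only steps 6(b) and 7 need to be checked.

Unless it exits through 6(a), the search in [9] ends at a point $\tau$, there renamed $t_\eta$. At this point a tangent to $\phi_k$ has slope $p<-s_k/4$ and linearization error $\eta(\tau)=\phi_k(0)-\phi_k(\tau)+\tau p\ge\theta_0\eta_k$. These two inequalities imply (3.4).

The number $\sigma$ of [9, (3.6)] is our $\sigma_k$. The constant $L_{x_k,d_k,\tau}$ of [9] is the supremum of $t^{-2}\|\mathcal F(x_k+td_k)-X_k-tD_k\|$ on $(0,\tau]$, so it is an admissible $L_k$. The method takes the best of several trial steps, among them $\tau$ and $t_\sigma=\sigma_k/(2L_k)$, and therefore satisfies step 7.

We have corrected one misprint here. The list in step 8 of [9, Figure 1] omits $t_\sigma$, although step 7 there evaluates it, §3.6 there prescribes the comparison, and the original proof uses it. Section 3.5 shows that the theorem fails without this correction.

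Let $F$ denote the set of flat indices.

**Theorem 3.3** (Noll and Apkarian). *Let $\mathcal F$ be of class $\mathcal C_b^2$, and let $\{x:f(x)\le f(x_0)\}$ be compact. Suppose the algorithm generates an infinite sequence $x_k$. Then this sequence is bounded and $f(x_k)$ decreases strictly. If $F$ is infinite, every accumulation point of $(x_k)_{k\in F}$ is critical. If $F$ is finite, every accumulation point of the whole sequence is critical.*

*Proof.* 1) Put $a_k=f(x_k)-f(x_{k+1})$. In case 6(a) we have $a_k\ge(1-\rho_0)\eta_k$. In case 6(b), inequality (3.4) gives $\sigma_k\tau_k\ge\theta_0\eta_k$ and $\sigma_k\ge s_k/4$. Lemma 3.2 then yields

$$a_k\ge\frac{\sigma_k\hat t_k}{2}\ge\min\Big\{\frac{\theta_0\eta_k}{2},\frac{s_k^2}{64L}\Big\}.$$

So in both cases, with a constant $K>0$ independent of $k$,

$$a_k\ge K\min\{\eta_k,s_k^2\}>0. \tag{3.5}$$

Thus the values decrease, the iterates stay in the compact level set, and $a_k\to0$.

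2) If $F$ is infinite, then $\epsilon_k^\sharp\to0$. For $k\in F$, (3.2) and steps 2–4 give

$$\mu(x_k)\le\epsilon_k+\|g_k\|\le(1+1/\omega)\,\epsilon_k^\sharp\to0 .$$

3) If $F$ is finite, then for large $k$ the threshold $\epsilon_k^\sharp$ is a constant $\epsilon^\sharp>0$, and $s_k>\epsilon^\sharp$. Hence $\eta_k\to0$ by (3.5). Since the $D_k$ are bounded, (3.3) forces $\Delta_k\to0$. By (3.2) and step 2,

$$\min\{\mu(x_k),\epsilon^\sharp\}\le b_k\le m\Delta_k\to0,$$

so $\mu(x_k)\to0$.

In either case $\mu$ vanishes at the accumulation points in question, by continuity. They are critical by Lemma 3.1. □

### 3.4. Existence of the steps

Theorem 3.3, like the original, concerns a sequence that the algorithm has produced. We now show that the steps can be carried out, so that no difficulty is concealed in (3.4).

One eigenvalue bound suffices. Bounds of this type are known; see [6, Thm. 7], the eigenvalue approximation lemma of [5], and, in dual form, [11, Thm. 4]. Our proof uses the idea of the curvature lemma of Vu and Lei [13, Lemma 4.2].

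**Lemma 3.4.** *Let $X,E\in\mathbb S^m$ and $1\le r<m$. Let the columns of $Q$ be orthonormal eigenvectors for $\lambda_1(X),\dots,\lambda_r(X)$, and let $0<\Delta\le\lambda_1(X)-\lambda_{r+1}(X)$. Then*

$$\lambda_1(X+E)\le\lambda_1(X)+\lambda_1(Q^\top EQ)+\frac{\|E\|^2}{2\Delta}.$$

*Proof.* Write a unit vector as $v=u\cos\beta+w\sin\beta$, with unit vectors $u\in\operatorname{range}Q$ and $w\perp\operatorname{range}Q$. Then $v^\top Xv\le\lambda_1(X)-\Delta\sin^2\beta$. Since $\|vv^\top-uu^\top\|^2=2\sin^2\beta$, we also have

$$v^\top Ev\le u^\top Eu+\sqrt2\,|\sin\beta|\,\|E\|\le\lambda_1(Q^\top EQ)+\Delta\sin^2\beta+\frac{\|E\|^2}{2\Delta}.$$

Add the two bounds and maximize over $v$. □

The boundedness hypothesis below is the standing assumption of [9, §3.5].

**Proposition 3.5.** *Suppose $x_k$ is not critical and $e\mapsto\lambda_1(X_k+\mathcal F'(x_k)e)$ is bounded below. Then steps 2–7 can be carried out. In step 6(b) one may take $\tau_k=s_k\Delta_k/(2\|D_k\|^2)$.*

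*Proof.* We drop the index $k$ and write $\lambda_i=\lambda_i(X)$.

1) Suppose $0\notin\delta_\epsilon f(x)$, and let $g$ be the element of least norm in this set. Then $h^\top g\ge\|g\|^2$ for all $h\in\delta_\epsilon f(x)$. So $d=-g/\|g\|$ has $\tilde f'_\epsilon(x;d)=-\|g\|$, as step 3 requires.

For $\epsilon=\lambda_1-\lambda_m$ this would mean $\lambda_1(D)<0$ by (2.4). Then $\phi(t)\to-\infty$, contrary to the hypothesis. Together with Lemma 3.1, this shows $0<b\le\bar\epsilon(x)\le\lambda_1-\lambda_m$.

2) We choose $\epsilon$ by the pigeonhole argument of [9, Lemma 3.10]. Let $j<m$ be the last index with $\lambda_j>\lambda_1-b$. The first $j$ gaps sum to at least $b$, so $\lambda_i-\lambda_{i+1}\ge b/m$ for some $i\le j$. Then $\epsilon=\lambda_1-\lambda_i$ satisfies step 2. As $\epsilon<\bar\epsilon(x)$, part 1) supplies the direction for step 3.

3) Lemma 3.4 and (2.4) give $\phi(t)\le\phi(0)-st+t^2\|D\|^2/(2\Delta)$ for $t\ge0$. At $\tau=s\Delta/(2\|D\|^2)$ the last term equals $s\tau/4$. The inequality $\sqrt{1+2z}\le1+z$ in (3.3) gives $\eta\le s\tau/4$. Therefore

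$$\phi(0)-\phi(\tau)\ge\tfrac34s\tau\ge\eta+\tfrac12s\tau, \tag{3.6}$$

which implies (3.4). In step 7 take $L_k=L$ and $t_k=\hat t_k$. □

Inequality (3.6) says that $\inf_{t>0}(\phi(t)-\phi(0)+\eta)/t\le-s/2$. This is the estimate [9, (3.1)], which was derived there from Oustry's theorem. It also shows that the exact step $t_\eta$ of [9], which attains this infimum, satisfies (3.4).

### 3.5. Comments and extensions

**Example.** The trial step $t_\sigma$ cannot be left out. Take

$$\mathcal F(x)=\operatorname{diag}(10x^2-x,\,-1-x/2,\,-3),\qquad x_0=0,\qquad \rho_0=1/2.$$

Then $d_0=s_0=\Delta_0=1$, $\eta_0<1/8$ and $\phi_0(t)=\max\{-t,-1-t/2,-3\}$. A first trial step $t=3$ ends the search of [9], since the slope there is $-1/2$ and $\eta(3)=1$. The only other candidate in the printed list is the step $\vartheta$ of [9, (3.9)], which equals $1/4$. Both increase the objective, as $f(3)=87$, $f(1/4)=3/8$ and $f(0)=0$.

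When $F$ is infinite, Theorem 3.3 says nothing about the steep iterates, a point discussed in [9, §3.7]. An Armijo condition removes this restriction, by a standard trapping argument.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.3, suppose also that $f(x_k)-f(x_{k+1})\ge\kappa s_kt_k$ for some $\kappa>0$ and all $k$. Then every accumulation point of $x_k$ is critical. The extra condition holds with $\kappa=1/8$ if one always uses step 6(b) and takes $t_k=\hat t_k$.*

*Proof.* The last assertion follows from Lemma 3.2 and $\sigma_k\ge s_k/4$. For the first, we may assume $F$ infinite, so that $\epsilon_k^\sharp\to0$.

Let $\bar x$ be an accumulation point that is not critical. Choose $\nu,R>0$ with $\mu\ge2\nu$ on the closed ball $B$ of radius $2R$ about $\bar x$. For large $k$ we have $\epsilon_k^\sharp<\omega\nu$. If also $x_k\in B$, then (3.2) gives $s_k\ge\omega(\mu(x_k)-\epsilon_k)\ge\omega\nu$. So $k$ is steep, and $\|x_{k+1}-x_k\|\le a_k/(\kappa\omega\nu)$.

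Pick a large $j$ with $\|x_j-\bar x\|\le R$ and $\sum_{k\ge j}a_k\le\kappa\omega\nu R$. By induction, all later iterates lie in $B$ and are steep. This contradicts the assumption on $F$. □

### 3.6. Constrained program

To minimize $c^\top x$ subject to $f(x)\le0$, the paper [9] uses Kiwiel's improvement function [8]. Iteration $k$ is performed with $\operatorname{diag}(c^\top(\cdot-x_k),\mathcal F)$ in place of $\mathcal F$. Our argument applies to this variant too.

**Corollary 3.7.** *Let $\mathcal F$ be of class $\mathcal C_b^2$, and let $c^\top x$ be bounded below on $\{f\le0\}$. Suppose the variant generates an infinite sequence. Let $\bar x$ be an accumulation point of the whole sequence if $F$ is finite, and of the flat subsequence otherwise. If $f(\bar x)>0$, then $\bar x$ is critical for $f$. If $f(\bar x)\le0$, then $\bar x$ satisfies the F. John conditions.*

*Proof.* Estimate (3.5) now holds for

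$$a_k=\max\{0,f(x_k)\}-\max\{c^\top(x_{k+1}-x_k),f(x_{k+1})\}.$$

If all iterates are infeasible, then $a_k\le f(x_k)-f(x_{k+1})$ with $f(x_k)>0$. If $x_k$ is feasible, then so is $x_{k+1}$, and $a_k\le c^\top x_k-c^\top x_{k+1}$. Either way $a_k\to0$.

Let $\hat\mu(y)$ be the value at $y$ of (3.1), formed with $\operatorname{diag}(c^\top(\cdot-y),\mathcal F)$. It is continuous for the same reason as $\mu$. Apply parts 2) and 3) of the proof of Theorem 3.3 along a subsequence converging to $\bar x$, on which the $D_k$ are bounded. This gives $\hat\mu(\bar x)=0$, so $\bar x$ is critical for $\max\{c^\top(\cdot-\bar x),f\}$.

If $f(\bar x)>0$, this function equals $f$ near $\bar x$. Otherwise the subdifferential rule for a maximum gives $\alpha c+(1-\alpha)g=0$ and $(1-\alpha)f(\bar x)=0$, for some $\alpha\in[0,1]$ and $g\in\partial f(\bar x)$. These are the F. John conditions. □

**Remark.** Case 1 of [9, Thm. 3.20] asserts that $\bar x$ is critical for $f$ whenever all iterates are infeasible. The condition $f(\bar x)>0$ is needed there. For $c=1$, $f(x)=-x$ and $x_0<0$, every descent step leads from $x_k$ into $(x_k,0)$. The iterates converge and remain infeasible, yet $f$ has no critical point.

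## 4. Conclusion

For $\mathcal C_b^2$ operators with a compact initial level set, the convergence theorem of Noll and Apkarian follows from the line search inequality (3.4) and the continuity of $\mu$. Eigenvalue perturbation is needed only to show that the line search can succeed. For that purpose Lemma 3.4 suffices, and it provides an explicit trial step.
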